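# Structured Hebbian memories reach the Shannon limit under polynomial-time quantum annealing recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santra, Shehab and Balu studied the recall of Hebbian memories by quantum annealing, with the probe applied as a local field. They expected recall to become exponentially slow at exponential load. We ask how many memories the scheme can recall in polynomial time if their distribution may be chosen. For probes with independent bit errors of probability $0<f<1/2$, the optimal exponent is the Shannon capacity $C_{\rm Sh}(f)=\ln2+f\ln f+(1-f)\ln(1-f)$. For each $C_1<C_{\rm Sh}(f)$, and $N$ any large multiple of a fixed integer, we construct a distribution whose $e^{C_1N}$ independent samples are stored by the unmodified Hebbian rule. Each is recalled exactly, except with inverse polynomial probability, and the gap along the standard annealing path is at least inverse polynomial. With an exponentially small probe field and no bound on the time, we also obtain failure probability $e^{-C_2N}$ for random probes at any distance up to $fN$, whenever $C_1+C_2<C_{\rm Sh}(f)$.

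## I. Introduction

A Hopfield network stores strings of $N$ signs in the couplings of an Ising model [1]. The Hebbian rule sets each coupling proportional to the correlation of two spins over the stored strings. For uniformly random strings it keeps on the order of $N/\ln N$ of them stable against single flips [2], and no choice of couplings keeps more than $O(N)$ [3].

In quantum annealing recall, a corrupted probe enters as a local field and the output is the ground state [4,5]. Santra, Shehab and Balu [5] argued that this gives capacity $e^{C_1N}$ and failure probability $e^{-C_2N}$ at radius $fN$, where $C_1+C_2=(1/2-f)^2/(1-f)$. They also argued that the annealing gap closes exponentially at such loads.

Their capacity calculation takes the memories to be degenerate and compares them only with each other and with their negatives. However, a wrong bit of the probe can be corrected only if the memory is stable against flipping that bit. So the calculation cannot hold for uniformly random memories.

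This leaves a natural question. *Keep the learning rule, the probe field and the transverse-field anneal, and choose the distribution of the memories. How many can then be recalled in polynomial time?* Shannon's converse [6] bounds the exponent by $C_{\rm Sh}(f)$. We show that every smaller exponent is attained. There are no hidden spins: every spin belongs to the memory, is exposed to noise and is recalled.

Structured memories have been studied before, mostly under classical update rules. Hillar and Tran robustly store $e^{\Theta(\sqrt N)}$ patterns [7], and Fiete, Schwab and Tran reach rate $1/\log N$ [8]. The closest work is that of Chaudhuri and Fiete [9], who obtain positive rate and correct a positive fraction of errors using an expander network with constraint neurons. Their weights are not the outer-product weights of the stored set, and they do not attain the Shannon rate. Exponential Hebbian storage is also known with many-body interactions [10], which can learn parity-check codes from samples [11]. Here the interactions are pairwise and the couplings cannot be chosen, so the correlation matrix of the code must be its own decoder.

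We borrow several ideas. Concatenation and logarithmic block lengths are due to Forney [12]. Sparse checks, their analysis by expansion and the separate protection of check values come from Refs. [13,14]. Our inner code consists of solutions of a random vector partitioning problem, which we count by the Fourier and second moment methods of that subject [15]. The four-spin identity of Sec. III B is the smallest case of bent functions [16].

Sec. II states the results and reduces the gap estimate to a classical energy inequality. Sec. III constructs the memories and proves that inequality, and Sec. IV concludes. Two lemmas are proved in the appendices.

## II. Theoretical setup

We define the model in subsec. A, state the results in subsec. B and bound the annealing gap in subsec. C.

### A. Hebbian learning and annealing recall

For memories $\xi^1,\dots,\xi^p\in\{\pm1\}^N$, a probe $\chi$ and a field strength $g>0$, put

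$$Q=\frac1p\sum_\mu\xi^\mu(\xi^\mu)^T,\qquad E_\chi(s)=-s^TQs+g\,d(s,\chi),\tag{1}$$

where $d$ is Hamming distance. Up to an additive constant, the problem Hamiltonian of Ref. [5] is $(p/2N)E_\chi$, with field $h=pg/4N$. Our normalization keeps the couplings bounded. The annealing path is

$$\hat H(u)=-(1-u)\sum_i\hat X_i+u\hat E_\chi,\qquad 0\le u\le1,\tag{2}$$

where $\hat X_i$ flips spin $i$ and $\hat E_\chi$ is diagonal.

The probe *recalls* $\xi$ if $\xi$ is the unique minimizer of $E_\chi$. It does so with *margin* $\kappa$ if

$$E_\chi(s)-E_\chi(\xi)\ge\kappa\,d(s,\xi)\quad\text{for all }s.\tag{3}$$

An *$f$-noisy probe* is obtained from $\xi$ by flipping each bit independently with probability $f$. We write $\mathsf H$ for binary entropy in nats, so that $C_{\rm Sh}(f)=\ln2-\mathsf H(f)$.

### B. Capacity, recall time and tradeoffs

**Theorem 1.** *Let $0<f<1/2$, $0<C_1<C_{\rm Sh}(f)$ and $\gamma>0$. There are constants $g,K_0,N_0$ such that, for every large multiple $N$ of $N_0$, some mean-zero distribution on $\{\pm1\}^N$ has the following property.*

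*Draw $p$ independent memories from it, where $N^{K_0}\le p\le e^{C_1N}$. With probability $1-o(1)$, there are $(1-o(1))p$ distinct memories, and for every memory an $f$-noisy probe satisfies both of the following with probability at least $1-N^{-\gamma}$:*

1. *it recalls that memory;*
2. *the spectral gap of $\hat H(u)$ is at least $N^{-K_0}$ for all $u\in[0,1]$.*

For a linear sweep of duration $T$ with gap at least $\Delta$, the adiabatic theorem [17] bounds the error amplitude by $O\big((\|\hat H'\|\Delta^{-2}+\|\hat H'\|^2\Delta^{-3})/T\big)$. A polynomial annealing time therefore returns the memory with any prescribed inverse polynomial error. The distinct memories form a code for the binary symmetric channel, so no recall method allows $C_1>C_{\rm Sh}(f)$ [6].

Without a bound on the time, we obtain the following counterpart of the tradeoff in Ref. [5]. Note that $C_{\rm Sh}(f)\ge2(1/2-f)^2>(1/2-f)^2/(1-f)$.

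**Theorem 2.** *Let $0<f<1/2$ and $C_1,C_2>0$ with $C_1+C_2<C_{\rm Sh}(f)$. For all large multiples $N$ of a suitable integer there are a distribution and an exponentially small $g>0$ with the following property. With probability $1-o(1)$, a sample of $p=\lfloor e^{C_1N}\rfloor$ memories has $(1-o(1))p$ distinct members, and for each $r\le fN$ every memory is recalled by all but a fraction $e^{-C_2N}$ of the probes at distance $r$.*

*If $f<1/4$ and $C_1$ is below the Gilbert–Varshamov rate $C_{\rm Sh}(2f)$, the distribution can be chosen so that all these probes succeed.*

Theorem 1 needs a field and a margin that do not decay with the size. The next statement provides them.

**Proposition 3.** *Let $0<f<1/2$ and $0<C_1<C_{\rm Sh}(f)$. There are positive constants $g,\kappa,C_2,N_0$ such that every large multiple $N$ of $N_0$ admits a mean-zero distribution $\mathcal M_N$ on $\{\pm1\}^N$ with these properties.*

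1. *Every string has probability at most $e^{-C_1N}$.*
2. *The correlation matrix $Q=\mathbb E\,\xi\xi^T$ has a bounded number of nonzero entries per row.*
3. *With this $Q$ in Eq. (1), every $\xi$ in the support satisfies Eq. (3) with probability at least $1-e^{-C_2N}$ over an $f$-noisy probe.*

We call a network governed by $\mathcal M_N$ a *module*.

### C. The annealing gap

Avoided crossings at weak transverse field can make a gap smaller than exponential in the number of spins [18]. A constant margin prevents this.

**Lemma 4.** *Suppose an energy on $\ell$ spins satisfies $\kappa\,d(s,\xi)\le E(s)-E(\xi)\le K\ell$ for all $s$, with $0<\kappa\le1$. Then the gap along the path (2) is at least*

$$\frac{\kappa}{5\ell}\,e^{-2\ell}(1+K/\kappa)^{-4\ell}.$$

*Proof.* Take $E(\xi)=0$. The case $u=0$ is immediate. Otherwise put $\Gamma=(1-u)/u$, so that $\hat H(u)=\hat H_\Gamma/(1+\Gamma)$ with $\hat H_\Gamma=\hat E-\Gamma\sum_i\hat X_i$. If $\Gamma\le\kappa/4\ell$, the gap of $\hat H_\Gamma$ is at least $\kappa-2\Gamma\ell\ge\kappa/2$, which suffices. We may therefore assume $\Gamma/(1+\Gamma)\ge\kappa/5\ell$.

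Let $\phi\ge0$ be the normalized ground state, with energy $e_0\in[-\Gamma\ell,0]$. Let $\psi\ge0$ be a normalized ground state of the matrix with row and column $\xi$ deleted, with energy $e_D$, and put $\psi(\xi)=0$. By interlacing, the gap is at least $e_D-e_0\ge0$. Pairing $(\hat H_\Gamma-e_D)\psi$ with $\phi$ gives

$$e_D-e_0\ \ge\ (e_D-e_0)\langle\phi,\psi\rangle=\Gamma\,\phi(\xi)\sum_{d(s,\xi)=1}\psi(s).\tag{4}$$

If $e_D>\Gamma\ell$ we are done, so assume that both energies lie in $[-\Gamma\ell,\Gamma\ell]$.

Let $v$ be $\phi$ or $\psi$, and let $j_0$ be $0$ or $1$ respectively. Put $\Sigma_j=\sum_{d(s,\xi)=j}v(s)$ and $q=\Gamma/(K+\Gamma)$. Summing the eigenvalue equation over layer $j\ge j_0$ gives $(j+1)q\Sigma_{j+1}\le\ell\Sigma_j$. Hence $q^j\Sigma_j\le\Sigma_{j_0}\ell^j/j!$. Since $v\ge v^2$, Jensen's inequality yields

$$e^\ell\Sigma_{j_0}\ge\sum_sq^{d(s,\xi)}v(s)^2\ge q^{\bar d},\qquad\bar d=\sum_sd(s,\xi)v(s)^2.$$

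Now $\kappa\bar d\le\langle v,\hat Ev\rangle\le2\Gamma\ell$, so $\bar d\le2\ell\min(1,\Gamma/\kappa)$. Bernoulli's inequality gives $(1+K/\Gamma)^{\min(1,\Gamma/\kappa)}\le1+K/\kappa$. Thus $\Sigma_{j_0}\ge e^{-\ell}(1+K/\kappa)^{-2\ell}$ for both vectors. Substitute this in Eq. (4) and divide by $1+\Gamma$. ∎

*Proof of Theorem 1.* Apply Proposition 3 with some $C_1'\in(C_1,C_{\rm Sh}(f))$. Put $\ell_0=(\gamma+1)\ln N/C_2$. Split the spins into independent modules whose sizes are multiples of $N_0$ in $[\ell_0,3\ell_0]$.

The modules have mean zero, so the exact correlation matrix is block diagonal. With that matrix, $\hat H(u)$ is a sum over disjoint modules. For any string in the support, all modules have margin $\kappa$ except with probability $Ne^{-C_2\ell_0}=N^{-\gamma}$. Property 2 supplies the upper bound needed in Lemma 4. The gap is therefore at least $N^{-K_1}$ for a constant $K_1$.

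By Hoeffding's inequality, with probability $1-o(1)$ every entry of the empirical matrix is within $p^{-1/3}$ of the exact one. This changes $\hat H(u)$ by at most $N^2p^{-1/3}$ in norm, for every probe. If $K_0$ is large, the change preserves the classical minimizer and half of the gap. Finally, the expected fraction of repeated samples is at most $pe^{-C_1'N}=o(1)$. ∎

## III. Construction of the memories

A module has three parts. *Data blocks* carry nearly all the information, and most of them can be decoded separately. *Check blocks* hold sums of data blocks and correct the remaining errors. A small *register* of low rate holds the check blocks in place. We describe blocks in subsec. A and the register in subsec. B. Subsec. C computes the Hebbian matrix, and subsec. D proves the margin.

### A. Blocks

Fix $0<\eta<\Lambda<\ln2$ and an integer $m\ge5/\min(\eta,\ln2-\Lambda)$. A block has $n=mL$ spins, divided into $L$ *pieces* of length $m$. Set

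$$\sigma=e^{-\Lambda L},\qquad\epsilon=\sigma e^{\sqrt n},\qquad g=\epsilon^2/\sqrt n,\qquad\lambda=\frac L{L-1}.$$

We write $\tilde O(\delta)$ for a quantity bounded by $\delta$ times a fixed power of $n$. For a vector this bounds the entries, and for a matrix the absolute row and column sums. All implicit constants are independent of $n$ and of the number of blocks. Note that $\epsilon^3=\tilde O(\sigma^2)$ and $\tilde O(\sigma\epsilon)=o(g/n)$.

For orthogonal $m\times m$ matrices $O_1,\dots,O_L$, put

$$U=L^{-1/2}[O_1\ \cdots\ O_L],\qquad P=I-U^TU.$$

Then $UU^T=I$, and $P$ is a projection whose diagonal $m\times m$ blocks equal $\lambda^{-1}I$.

Call $a\in\mathbb R^n$ *admissible* if $\|a\|\le n^{-2}$ and $Ua\in\epsilon\{-n^3,\dots,n^3\}^m$. A *rival* of $x\in\{\pm1\}^n$ is a sign vector $x'\ne x$ with $\|U(x'-x)\|\le n\epsilon$. Call $x$ *isolated* if, for each $1\le j<n$, it has at most $\binom nje^{-(\Lambda-\eta)n}$ rivals at distance $j$.

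**Lemma 5.** *For large $L$ there are $U$ and distributions $\pi_a$ on $\{\pm1\}^n$, indexed by admissible $a$ and satisfying $\pi_{-a}(-x)=\pi_a(x)$, with these properties.*

*(a) $\pi_a(x)\le2^{1-n}e^{\Lambda n}$. Every $x$ in the support is isolated and has $\|U(x-a)\|\le n\sigma$.*

*(b) The mean of $\pi_a$ is $a+\tilde O(\sigma^2)$.*

*(c) If $a$ is random with $U\,\mathbb E\,aa^T=\beta U+\tilde O(\sigma^2)$, and $x$ is drawn from $\pi_a$, then*

$$\mathbb E\,xx^T=\frac{L-\beta}{L-1}P+\beta U^TU+\tilde O(\sigma^2).$$

The proof is in Appendix A.

Call a probe *good* for $x$ if it is strictly closer to $x$ than to every rival. For a good probe and every $x'\ne x$,

$$\tfrac12\|U(x'-x)\|^2+g\,[d(x',\chi)-d(x,\chi)]\ge g.\tag{5}$$

For a rival this follows from the second term. For any other $x'$ the left side is at least $n^2\epsilon^2/2-gn\ge g$.

Let $x$ be isolated, and let $\chi$ be uniform at distance $r\le f'n$ from it, where $f'<1/2$. Let $p_j$ be the probability that a given string at distance $j$ from $x$ lies within distance $r$ of $\chi$. Then $p_n=0$, and $\sum_j\binom njp_j$ is the volume of a ball of radius $r$. Therefore

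$$\Pr(\chi\text{ is not good})\le e^{-(\Lambda-\eta-\mathsf H(f'))n}.\tag{6}$$

*Proof of Theorem 2.* Use a single block, with $N=n$ and distribution $\pi_0$. Choose $\Lambda<\ln2-C_1$ and $\eta$ with $\Lambda-\eta>\mathsf H(f)+C_2$. By (a), almost all samples are distinct. Take $m$ large enough that $p^{-1/3}\le\sigma^2$. Then (c) and Hoeffding's inequality give $Q=\lambda P+\tilde O(\sigma^2)$ with probability $1-o(1)$.

We have $\|Us\|^2\ge\frac12\|U(s-\xi)\|^2-\|U\xi\|^2$. So for a good probe Eq. (5) gives $E_\chi(s)-E_\chi(\xi)\ge g-\tilde O(\sigma^2)>0$ for all $s\ne\xi$. Eq. (6) completes the first claim.

For the second claim choose $\Lambda-\eta>\mathsf H(2f)$. An isolated string then has no rival within distance $2fN$, so every probe within distance $fN$ is good. ∎

### B. A protected register

A *$k$-graph* on $B$ points consists of three partitions of the points into sets of size $k$, called checks. Its code is the set of sign vectors with product $1$ on every check. Appendix B proves the following standard facts.

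**Lemma 6.** *Let $k\ge4$ and $\alpha_k=10^{-9}k^{-5}$. For all large multiples $B$ of $k$ there is a $k$-graph in which every set of $j\le\alpha_kB$ points meets at least $j/2$ checks in exactly one point. For $k=4$ we may also require that a uniform codeword has mean zero and identity covariance.*

The register stores an arbitrary string $y$ through a linear isometry, up to scale, with the help of random padding $\zeta$.

**Lemma 7.** *There are $\rho\ge5$ and $K$, depending only on $f$, such that the following holds for all large $J$. There is a $13\rho J\times13J$ matrix $F$ with $F^TF=\rho I$ and at most $K$ nonzero entries in each row and column. For each $y\in\{\pm1\}^J$ there is a random $\zeta\in\{\pm1\}^{12J}$, with mean zero and identity covariance, for which $\omega^*=F(y,\zeta)$ is a sign vector.*

*For any sign vector $\omega$, put $\bar z=(\bar y,\bar\zeta)=F^T\omega/\rho$ and $\mathcal D=\|\omega-F\bar z\|^2$. Then $\|\bar y\|^2-J\le K\mathcal D$. For each $\omega^*$, with probability at least $1-e^{-J}$ over its $f$-noisy probe, every $\omega$ satisfies*

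$$d(\omega,\omega^*)\le K\mathcal D\qquad\text{or}\qquad d(\omega,\chi)-d(\omega^*,\chi)\ge J/K.\tag{7}$$

*Proof.* Take the code of Lemma 6 with $k=4$ and length $4J$. Its dimension is at least $J$, so some $J$ coordinates are jointly uniform. Number these $1,\dots,J$. Let $\zeta=(\zeta^1,\zeta^2,\zeta^3)$ be three uniform codewords conditioned on the linking checks

$$y_i\zeta^1_i\zeta^2_i\zeta^3_i=1,\qquad i\le J.$$

Any two of the three words are still independent and uniform, which gives the moments of $\zeta$. Each of the $13J$ variables of $z^*=(y,\zeta)$ lies in at most four checks, and all checks have size four.

The $4\times4$ matrix $G=\frac12\mathbf 1\mathbf 1^T-I$ is orthogonal. It maps a sign vector of product $1$ to a sign vector, and one of product $-1$ into $\{0,\pm2\}^4$. Define $Fz$ as follows. For each check, list $G$ applied to its four variables. For each variable lying in $j$ checks, list $5-j$ copies of it. Repeat the whole list $R$ times. Then $F^TF=\rho I$ with $\rho=5R$.

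Given $\omega$, read a sign vector $z$ from one copy of each variable in the first repetition. Then

$$\|z-\bar z\|^2\le\mathcal D,\qquad\|\omega-Fz\|^2\le(1+\rho)\mathcal D.$$

The entries of $\bar z$ lie in $[-2,2]\cap(2\rho)^{-1}\mathbb Z$. So $\bar z_i^2-1\le12\rho^2(\bar z_i-z_i)^2$, which gives the bound on $\|\bar y\|^2$. Each check violated by $z$ contributes at least $4$ to $\|\omega-Fz\|^2$, so $O(\mathcal D)$ checks are violated.

Suppose $z$ and $z^*$ differ in at most $4\alpha_4J$ padding variables. By Lemma 6 they differ in $O(\mathcal D)$ of them. By the linking checks they differ in $O(\mathcal D)$ variables altogether. Hence $d(\omega,\omega^*)=O(\mathcal D)$.

Otherwise let $\omega'$ consist of $R$ copies of the first repetition of $\omega$. Then $d(\omega,\omega')=O(\mathcal D)$, and $\omega'$ differs from $\omega^*$ in $j\ge4\alpha_4J$ of the $65J$ positions of the list. For a fixed such set of positions, Hoeffding's inequality gives

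$$d(\omega',\chi)-d(\omega^*,\chi)\ge Rj(1-2f)/2$$

except with probability $e^{-Rj(1-2f)^2/8}$. For large $R$, this holds for all the at most $2^{65J}$ sets except with probability $e^{-J}$.

If $d(\omega,\omega')$ is at most half of the displayed bound, the second alternative in Eq. (7) follows. If it is larger, then $J=O(\mathcal D)$ and the first follows. ∎

### C. The module and its Hebbian matrix

Choose $f'\in(f,1/2)$ and $\eta>0$ so that $\Lambda=\mathsf H(f')+2\eta<\ln2-C_1$. Fix $m$, and then fix $n$ large enough for all the estimates below. Only the number $B$ of data blocks will grow.

Let $k=n^3$, and let $A$ be the check-by-point incidence matrix of a $k$-graph from Lemma 6. The map $S=A\otimes I_n$ sums the data blocks in each check. We let $U$ and $P$ act block by block. Likewise $U^T$ turns each piece of a long vector into a whole block.

A memory is drawn in four steps. In each of the first three, the blocks are conditionally independent.

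1. For each check and each pair $b<b'$ in it, draw an independent uniform $\vartheta\in\{\pm1\}^n$. Starting from zero, add $\sqrt\lambda\,\epsilon P\vartheta$ to $a_b$ and subtract it from $a_{b'}$. Draw the data blocks $\mathbf x_b\sim\pi_{a_b}$.
2. Draw the check blocks $\mathbf w$ from the distributions $\pi_a$, with parameters $\epsilon U^TS\mathbf x$.
3. Draw blocks $\mathbf y$ in the same way, with parameters $\epsilon U^T\mathbf w$. They have $J=3BL^2n/k$ entries in total, while $\mathbf w$ has $J/L$.
4. Encode $\mathbf y$ by Lemma 7. The memory is $(\mathbf x,\mathbf w,F(\mathbf y,\zeta))$.

The small anticorrelation in step 1 will complete a square in the energy. Step 3 lets the register act on the check blocks with a field as weak as $\epsilon^2$.

All the parameters are admissible. The length $N$ is a fixed multiple of $B/k$ and equals $Bn(1+O(1/n))$. Each memory has probability at most $(2^{1-n}e^{\Lambda n})^B\le e^{-C_1N}$.

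The triple $(\mathbf x,\mathbf w,\mathbf y)$ is symmetric under a global sign change, so it has mean zero. Each of its blocks is independent of all but $\tilde O(1)$ others. Together with Lemma 7, this proves properties 1 and 2 of Proposition 3. It also turns entrywise errors in correlation matrices into errors in row and column sums.

Lemma 5(c) applies to the blocks of $\mathbf x$, $\mathbf w$ and $\mathbf y$ in turn, with $\beta=0$, $k\epsilon^2$ and $\epsilon^2$. Here we use that a piece of $S\mathbf x$ has covariance $kI+\tilde O(\epsilon^2)$, and a piece of $\mathbf w$ has covariance $I+\tilde O(\sigma^2)$. Correlations between different blocks follow from Lemma 5(b). Up to errors $\tilde O(\sigma^2)$,

$$\begin{aligned}
Q_{xx}&=\lambda_x(I-U^TU)-\lambda\epsilon^2PS^TSP,&\quad Q_{wx}&=\lambda\epsilon\,U^TSP,\\
Q_{ww}&=\lambda_wI-U^T\big(\lambda I+\tilde O(\epsilon^2)\big)U,&Q_{yw}&=\lambda\epsilon\,U^TP,\\
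Q_{yy}&=\lambda_yI-U^T\big(\lambda I+\tilde O(\epsilon^2)\big)U,&Q_{yx}&=U^T\tilde O(\epsilon^2).
\end{aligned}\tag{8}$$

The scalars $\lambda_x,\lambda_w,\lambda_y$ all equal $\lambda+\tilde O(\epsilon^2)$.

Given the other variables, $\zeta$ has mean zero and identity covariance. So for any state $s=(x,w,\omega)$,

$$s^TQs=q(x,w)+2\rho\,\bar y^T(Q_{yw}w+Q_{yx}x)+\rho^2\bar y^TQ_{yy}\bar y+\rho^2\|\bar\zeta\|^2,\tag{9}$$

where $q(x,w)=x^TQ_{xx}x+2w^TQ_{wx}x+w^TQ_{ww}w$. The errors omitted from Eq. (8) change the energy by $\tilde O(\sigma^2)$ per flipped spin.

### D. Recall in a module

Fix a memory $(x^*,w^*,\omega^*)$, and let $y^*$ be the string in its register.

By Eq. (6) and Hoeffding's inequality, an $f$-noisy probe fails to be good on a given data block with probability exponentially small in $n$. For large $n$ this is below $\alpha_k/8n$. These events are independent. Hence, except with probability exponentially small in $B$, at most $\alpha_kB/4n$ data blocks are not good and Eq. (7) holds. Fix a probe with both properties.

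**The register.** We first show that, for arbitrary $x$ and $w$,

$$E_\chi(x,w,\omega)-E_\chi(x,w,\omega^*)\ge\frac g{4n}\,d(\omega,\omega^*).\tag{10}$$

We have $\rho\|\bar z\|^2=\|\omega\|^2-\mathcal D$. Apart from the omitted errors, the part of $-s^TQs$ that depends on $\omega$ is therefore

$$\rho\mathcal D-\rho^2(\lambda_y-1)(\|\bar y\|^2-J)+\Psi(U\bar y),$$

where

$$\Psi(v)=\rho^2v^T\big(\lambda I+\tilde O(\epsilon^2)\big)v-2\rho\,v^T\big(\lambda\epsilon Pw+\tilde O(\epsilon^2)\big).$$

Since $0<\lambda_y-1=O(1/n)$, Lemma 7 shows that the first two terms sum to at least $\mathcal D$. They vanish at $\omega^*$. The function $\Psi$ is convex, and Lemma 5(a) gives $v^*:=Uy^*=\epsilon w^*+\tilde O(\sigma)$.

Suppose the first alternative of Eq. (7) holds. As $\nabla\Psi(v^*)=\tilde O(\epsilon)$, convexity bounds the left side of Eq. (10) below by $(1/K-\tilde O(\epsilon))\,d(\omega,\omega^*)$. This suffices.

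Suppose the second holds. The vector $w$ has $Jm/n$ entries, so $\Psi(v^*)-\min\Psi=O(\epsilon^2J/n)$. The left side of Eq. (10) is then at least

$$gJ/K-O(\epsilon^2J/n)-\tilde O(\sigma^2)J\ \ge\ gJ/2K,$$

because $g=\epsilon^2/\sqrt n$. Since $d(\omega,\omega^*)\le13\rho J$, this also suffices.

**Data and check blocks.** Now set $\omega=\omega^*$. Write $\delta x=x-x^*$ and $\delta w=w-w^*$, and let $d_x,d_w$ be their numbers of nonzero entries.

Since $Pw^*=w^*+\tilde O(\epsilon)$, the register contributes the energy $-2\rho\lambda\epsilon^2\,w^*\!\cdot w$, plus a linear form with coefficients $\tilde O(\sigma\epsilon)$.

Define the residual

$$e=(e_1,e_2)=(Ux,\ Uw-\epsilon Sx).$$

By Eq. (8), up to a constant and a quadratic form with matrix $\tilde O(\sigma^2)$,

$$\begin{aligned}-q(x,w)&=\lambda_x\|Ux\|^2+\lambda\|Uw-\epsilon SPx\|^2+(Uw)^T\tilde O(\epsilon^2)Uw\\&=e^T\big(\lambda I+\tilde O(\epsilon)\big)e.\end{aligned}$$

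The second line uses $Uw-\epsilon SPx=e_2+\epsilon SU^Te_1$ and $Uw=e_2+\epsilon Sx$.

At the memory every entry of $e$ is at most $n\sigma$ in size. The change $\delta e$ has $\tilde O(d_x+d_w)$ nonzero entries. By Cauchy–Schwarz, the form therefore increases by at least $\frac12\|\delta e\|^2-\tilde O(\sigma^2)(d_x+d_w)$.

Adding the probe term, the energy above the memory is at least

$$\sum_b\Delta_b+\tfrac12\|U\delta w-\epsilon S\delta x\|^2+3\epsilon^2d_w-\tilde O(\sigma\epsilon)(d_x+d_w).\tag{11}$$

Here $\Delta_b$ is the left side of Eq. (5) for data block $b$. We always have $\Delta_b\ge-g\,d(x_b,x_b^*)$. Let $j$ be the number of changed data blocks.

*Case $j>\alpha_kB$.* At most $j/4n$ of the changed blocks are not good. By Eq. (5),

$$\sum_b\Delta_b\ge g\Big(j-\frac j{4n}\Big)-\frac{gj}4\ge\frac{gj}2\ge\frac{g\,d_x}{2n}.$$

*Case $j\le\alpha_kB$.* For each position $i\le n$, apply Lemma 6 to the set of blocks whose $i$th spin has changed. It follows that $S\delta x$ has at least $d_x/2$ entries equal to $\pm2$. These lie in at least $d_x/2m$ pieces, and each piece has its own check block. That block either contains a flipped spin or contributes at least $2\epsilon^2$ to the second term of Eq. (11). Thus

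$$\sum_b\Delta_b+\tfrac12\|U\delta w-\epsilon S\delta x\|^2+2\epsilon^2d_w\ge\Big(\frac{\epsilon^2}m-g\Big)d_x\ge g\,d_x.$$

In both cases Eq. (11) is at least $g(d_x+d_w)/4n$. Together with Eq. (10), this gives the margin $\kappa=g/4n$, which does not depend on $B$. Proposition 3 is proved. ∎

## IV. Discussion and conclusion

For a suitable distribution of memories, the Hebbian rule with quantum annealing recall attains the optimal storage exponent against independent bit errors. It does so with bounded couplings, a constant probe field and polynomial annealing time. Exponential load therefore does not force an exponentially small gap. The proof also shows that polynomially many samples train the network to recall every string in the support, including those never presented.

The constants are very large, and we make no claim about present devices. We also claim no quantum speedup, since modules of logarithmic size can be searched classically in polynomial time.

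Theorem 1 has inverse polynomial failure probability. Proposition 3 and Theorem 2 have exponentially small failure probability, but come with no polynomial bound on the time. We do not know whether a Hebbian network at exponential load can keep an inverse polynomial gap for *every* probe within a linear radius.

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, IEEE Trans. Inf. Theory **33**, 461 (1987).

[3] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[4] R. Neigovzen, J. L. Neves, R. Sollacher and S. J. Glaser, Phys. Rev. A **79**, 042321 (2009).

[5] S. Santra, O. Shehab and R. Balu, *Exponential capacity of associative memories under quantum annealing recall*, arXiv:1602.08149.

[6] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 (1948).

[7] C. Hillar and N. M. Tran, arXiv:1411.4625.

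[8] I. Fiete, D. J. Schwab and N. M. Tran, arXiv:1407.6029.

[9] R. Chaudhuri and I. Fiete, arXiv:1704.02019.

[10] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet, J. Stat. Phys. **168**, 288 (2017).

[11] A. Lucas and D. Krotov, arXiv:2610.27384.

[12] G. D. Forney, *Concatenated Codes* (MIT Press, 1966).

[13] R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).

[14] M. Sipser and D. A. Spielman, IEEE Trans. Inf. Theory **42**, 1710 (1996); D. A. Spielman, ibid. **42**, 1723 (1996).

[15] C. Borgs, J. Chayes and B. Pittel, Random Struct. Algorithms **19**, 247 (2001); K. P. Costello, Israel J. Math. **172**, 145 (2009).

[16] O. S. Rothaus, J. Combin. Theory A **20**, 300 (1976).

[17] S. Jansen, M.-B. Ruskai and R. Seiler, J. Math. Phys. **48**, 102111 (2007).

[18] B. Altshuler, H. Krovi and J. Roland, Proc. Natl. Acad. Sci. USA **107**, 12446 (2010).

## Appendix A: Block distributions

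We prove Lemma 5 by taking the $O_l$ independent and Haar distributed. Constants may depend on $m$. There are only polynomially many targets $t=Ua$, and each is $\tilde O(\epsilon)$.

**Pairs of strings.** Say that piece $l$ *splits* $x,x'$ if $x_l'\ne\pm x_l$. In that case $(O_lx_l,O_lx_l')$ is an invertible linear image of a uniform orthonormal pair $(o_1,o_2)$.

The characteristic function of this pair at $(\theta,\theta')$ is $O(1/\|(\theta,\theta')\|)$. Indeed, if $\|\theta'\|\ge\|\theta\|$, condition on $o_1$ and use the decay of the Fourier transform of the unit sphere in $o_1^\perp$. The other case is symmetric. This decay forces the modulus to be below $1$ away from the origin, and the covariance of the pair is nondegenerate. The modulus is therefore at most $(1+\|\theta\|^2+\|\theta'\|^2)^{-c}$ for some $c>0$.

If at least $L/m$ pieces split $x,x'$, it follows that

$$\big|\mathbb E\,e^{i\theta\cdot Ux+i\theta'\cdot Ux'}\big|\le\Phi(\theta,\theta'):=\Big(1+\frac{\|\theta\|^2+\|\theta'\|^2}L\Big)^{-cL/m}.\tag{A1}$$

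Taking $\theta'=0$ shows that $Ux$ has a uniformly bounded density. For each $x$, at most $8^L$ strings $x'$ have fewer than $L/m$ splitting pieces.

We also have, for all $x'\ne\pm x$ and $\delta\le1$,

$$\Pr(\|Ux\|\le\delta,\ \|Ux'\|\le\delta)=\tilde O(\delta^{2m-3}).\tag{A2}$$

If some piece splits the pair, condition on the other matrices and use that orthonormal pairs form a compact manifold of dimension $2m-3$. Otherwise $U(x+x')$ and $U(x-x')$ depend on disjoint nonempty sets of matrices. Each has norm at most $2\delta$ with probability $\tilde O(\delta^{m-1})$.

**Low moments.** For a function $b$ with $|b(\theta)|\le1+\|\theta\|$, and a set $I\subset\{1,\dots,n\}$, put

$$\varphi_b(v)=\int_{\mathbb R^m}b(\theta)\,e^{i\theta\cdot v-\sigma^2\|\theta\|^2/2}\,d\theta,\qquad Z_b=2^{-n}\sum_xx_I\,\varphi_b(Ux-t),$$

where $x_I=\prod_{j\in I}x_j$. Expand $\mathbb E|Z_b|^2$ over pairs $x,x'$. Use Eq. (A1) where it applies. For the other pairs use Cauchy–Schwarz, the bounded density and Plancherel's identity. This gives

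$$\mathbb E|Z_b|^2\le\iint|b(\theta)b(\theta')|\,\Phi\,d\theta\,d\theta'+O(8^L2^{-n}\sigma^{-m-2}).$$

The last term is exponentially small because $m(\ln2-\Lambda)\ge5$. The integral is $O(1)$ for $b=i\theta_j$. It is smaller than every power of $1/n$ when $b$ is the indicator of $\|\theta\|>\ln n$. By Markov's inequality, with probability $1-o(1)$ these two choices give $Z_b=\tilde O(1)$ and $Z_b=O(n^{-10})$ respectively, for all targets and all $|I|\le4$.

Let $\mu_t$ be the probability distribution on the cube proportional to $\varphi_1(Ux-t)$, where $\varphi_1(v)=(2\pi)^{m/2}\sigma^{-m}e^{-\|v\|^2/2\sigma^2}$. Let $u_j$ be the columns of $U$, and put $\tau_j=\tan(\theta\cdot u_j)$. Then

$$2^{-n}\sum_xx_Ie^{i\theta\cdot Ux}=\prod_j\cos(\theta\cdot u_j)\prod_{j\in I}i\tau_j.$$

On the ball $\|\theta\|\le\ln n$, the product of cosines is $e^{-\|\theta\|^2/2}(1+O(n^{-0.9}))$, and $e^{-i\theta\cdot t-\sigma^2\|\theta\|^2/2}=1+\tilde O(\epsilon)$. Let $\nu$ be the probability measure on this ball proportional to the product of cosines. Using $v\varphi_1=-\sigma^2\nabla\varphi_1$ for the last relation, we obtain, for $|I|\le4$,

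$$\begin{gathered}\mu_t(x)\le(1+o(1))2^{-n}e^{\Lambda n},\qquad\mathbb E_{\mu_t}x_I=\int\prod_{j\in I}i\tau_j\,d\nu+O(n^{-10}),\\ \mathbb E_{\mu_t}[x_I(Ux-t)]=\tilde O(\sigma^2).\end{gathered}\tag{A3}$$

In particular the moments of orders one and three are $O(n^{-10})$.

On the ball, $\|P\tau\|\le\|\tau-U^T\theta\|=O(n^{-0.9})$. Also $\int\tau_j^2\,d\nu=1/L+O(n^{-1.8})$. By Eq. (A3), $\mathbb E_{\mu_t}xx^T$ equals $\int[\operatorname{diag}(1+\tau_j^2)-\tau\tau^T]\,d\nu$ up to entries $O(n^{-10})$. Hence

$$\big\|P\,\mathbb E_{\mu_t}[xx^T]\,P-\lambda P\big\|_{\rm op}=O(n^{-1.8}).\tag{A4}$$

Let $\mathcal Z$ be the space of symmetric matrices $M=PMP$ with zero diagonal. Let $\Pi$ be the orthogonal projection onto it in the Frobenius inner product. Note that $\Pi P=\Pi(U^TU)=0$.

For fixed $\theta$, the rule $x_I\mapsto\prod_{j\in I}i\tau_j$ is expectation under a complex product measure with means $i\tau_j$ and variances $1+\tau_j^2$. Expanding about the means, for $M\in\mathcal Z$ it assigns to $(x^TMx)^2$ the value

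$$2\sum_{j,j'}M_{jj'}^2(1+\tau_j^2)(1+\tau_{j'}^2)-4\sum_j(1+\tau_j^2)(M\tau)_j^2+(\tau^TM\tau)^2.$$

Since $M\tau=MP\tau$, Eq. (A3) gives

$$\mathbb E_{\mu_t}(x^TMx)^2\ge\|M\|_F^2.\tag{A5}$$

**Correcting the moments.** Consider the vector $V(x)=(Px,\Pi(xx^T))$ in $\operatorname{range}P\oplus\mathcal Z$. Its norm is at most $2n$. By Eqs. (A3)–(A5), its mean $\bar V$ under $\mu_t$ has norm $O(n^{-1.3})$, and its covariance operator $T$ is at least $1/2$.

For admissible $a$ with $Ua=t$, multiply $\mu_t(x)$ by

$$1+\big\langle T^{-1}\big((Pa,0)-\bar V\big),\ V(x)-\bar V\big\rangle.$$

This factor is uniformly $1+o(1)$. The result is a probability distribution under which $V$ has mean exactly $(Pa,0)$. The factor is also a quadratic polynomial with bounded coefficients, so the last relation in Eq. (A3) persists for $|I|\le1$. The new distribution therefore satisfies

$$\mathbb Ex=a+\tilde O(\sigma^2),\qquad U\mathbb Exx^T=Uaa^T+\tilde O(\sigma^2),\qquad\Pi\,\mathbb Exx^T=\tilde O(\sigma^2).\tag{A6}$$

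**Removing bad strings.** Strings with $\|Ux-t\|>n\sigma$ have total mass at most $2\sigma^{-m}e^{-n^2/2}=o(\sigma^2)$. Any other string, and each of its rivals, has an image under $U$ of norm at most $n^4\epsilon$.

By Eq. (A2) and Markov's inequality, the expected number of these remaining strings that are not isolated is $2^ne^{(\Lambda-\eta)n}\tilde O(\epsilon^{2m-3})$. Multiplying by the bound on a single probability gives

$$e^{-\eta n}\sigma^{-3}e^{O(\sqrt n)}=o(\sigma^2),$$

since $m\eta\ge5>6\Lambda$. So with probability $1-o(1)$ their mass is at most $\sigma^2$, for every $a$.

Fix $U$ with all the properties above, and condition on avoiding both sets of strings. This preserves Eq. (A6). Finally, average the distribution for $a$ with the reflection of the one for $-a$, and call the result $\pi_a$. This proves the symmetry, (a) and (b).

**Part (c).** Put

$$D=\mathbb Exx^T-\frac{L-\beta}{L-1}P-\beta U^TU.$$

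Its diagonal vanishes. By Eq. (A6), both $UD$ and $\Pi D$ are $\tilde O(\sigma^2)$. Hence $PDP=D+\tilde O(\sigma^2)$, and the diagonal of $PDP$ is $\tilde O(\sigma^2)$.

The entrywise square of $P$ is $(1-2/L)I+(U^TU)\circ(U^TU)$, which is at least $(1-2/L)I$. So there is a diagonal matrix $D'=\tilde O(\sigma^2)$ with $P(D-D')P\in\mathcal Z$. Thus $D$ lies within $\tilde O(\sigma^2)$ of $\mathcal Z$, and its projection on $\mathcal Z$ is also $\tilde O(\sigma^2)$. Therefore $D=\tilde O(\sigma^2)$. ∎

## Appendix B: Sparse checks

We prove Lemma 6 by choosing the three partitions independently and uniformly, with labelled parts.

**Expansion.** Fix a set of $j\le\alpha_kB$ points and expose its $3j$ incidences one at a time. Each falls in a check already met with probability at most $2jk/B$. If the set meets fewer than $7j/4$ checks, there are at least $5j/4$ such repetitions. The expected number of such sets is at most

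$$\binom Bj8^j\Big(\frac{2jk}B\Big)^{5j/4}\le\Big[8e(2k)^{5/4}(j/B)^{1/4}\Big]^j.$$

The bracket is at most $1/2$, and it tends to zero for fixed $j$. The sum over $j$ is therefore $o(1)$. A set meeting at least $7j/4$ checks meets at least $2(7j/4)-3j=j/2$ of them exactly once.

**Correlations for $k=4$.** It suffices that no symmetric difference of checks has size one or two. Size one is excluded by parity.

Write a symmetric difference as $A_1\triangle A_2\triangle A_3$, where $A_i$ is a union of $j_i$ parts of partition $i$. After complementing some of the $A_i$, we may assume $j_i\le B/8$. We must then exclude the sizes $2$ and $B-2$. Let $j=\max_ij_i$.

For $j\ge3$ there are at most $3(j+1)^2\binom{B/4}j^3$ choices of labels. Given the other two sets, the largest $A_i$ is uniform among $\binom B{4j}\ge\binom{B/4}j^4$ sets, and at most $B^2$ of these are bad. The total probability is at most

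$$\sum_{3\le j\le B/8}3(j+1)^2B^2\Big/\binom{B/4}j=o(1).$$

For $j\le2$ only size $2$ is possible. It requires $q$ checks, with $2\le q\le6$, that together cover at most $2q+1$ points. The expected number of such families is $O(B^qB^{2q+1}B^{-4q})=o(1)$. ∎
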